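# ON THE NUMBER OF GAUSSIAN COMPONENTS NEEDED BY PARTICLE FILTERS IN MODELS WITH POWER OR EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how far the $L^4$ bound of Mbalawata and Särkkä (2014) extends to Gaussian importance distributions when the model has heavier tails. Each of the $N$ particles may use its own mixture of $K$ Gaussians, tuned freely to $N$, the data and the earlier particles. We study the $L^p$ error, $p\ge2$, for a fixed time and fixed data, in the worst case over test functions of a polynomial growth that the likelihood controls. The prior is sub-Gaussian and the drift grows at most linearly. If the process noise and the likelihood have power tails, the rate $N^{-1/2}$ is attainable if and only if $K\ge\log\log N/\log\theta-O(1)$, with an explicit $\theta$. For fixed $K$ we bound the convergence exponent, and the bound is exact if $K=1$ or the drift is bounded. For Laplace-type process noise in dimension $n$ and a likelihood that decays at most exponentially, the best error has the exact order $N^{-1/2}(\log^{(K)}N)^{n/4}$, where $\log^{(K)}$ is the $K$ times iterated logarithm.

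***Index Terms*—** Particle filter; lower bound; Gaussian mixture; importance distribution; heavy tails

## 1. INTRODUCTION

Consider a state space model

$$x_t\sim f_t(x_t\mid x_{t-1}),\qquad y_t\sim g(y_t\mid x_t),\tag{1}$$

with state $x_t\in\mathbb R^n$, transition density $f_t$ and measurement density $g$. A particle filter [1] draws $N$ points from an importance distribution and weights them so that

$$\mathbb E[\phi(x_t)\mid y_{1:t}]\approx\sum_{i=1}^N\tilde w_t^i\,\phi(\bar x_t^i).\tag{2}$$

Building on Hu et al. [2], Mbalawata and Särkkä [3] bound the fourth moment of the error in (2) by $CN^{-2}$ when the importance weights are bounded. They point out that a Gaussian importance distribution, such as one computed by a non-linear Kalman filter, cannot meet this condition when the optimal importance distribution has heavier tails. They also examine the effects of scaling the covariance and of changing to Student's t-distribution, which is a continuous mixture of Gaussians. This raises the question of whether scaling, or mixing finitely many Gaussians, can recover the rate.

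Later work replaced boundedness of the weights by moment conditions, both for filters [4, 5] and for importance sampling [6, 7]. In the models below, the weights of every finite Gaussian mixture have no moment of order greater than one, so those results do not apply. The necessary sample sizes in [8, 9] concern identically distributed draws from a given importance distribution. The number of components needed to approximate a Gaussian location mixture is studied in [10]. That is a different task, since a good importance distribution need not be close to its target.

In this paper, we prove lower bounds that hold for all choices of the means, covariances and mixing proportions, and we construct filters that match them. We treat two classes of models, with power tails and with exponential tails, at a fixed time and in the worst case over a class of test functions. In neither class does a fixed number of Gaussians give the rate of [3]. The numbers needed are $\log\log N/\log\theta$ and $\log^*N$, respectively, up to an additive constant.

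Adding wide components to an importance distribution is an established idea [11], and finite Gaussian scale mixtures are used for this purpose in [12]. Our spacing of the scales resembles the grids used for batched bandits [13].

## 2. PARTICLE FILTERING

We write $(\pi,\phi)=\int\phi\,\mathrm d\pi$, $u_s(x\mid x')=g(y_s\mid x)f_s(x\mid x')$ and $U_s\phi(x')=\int u_s(x\mid x')\phi(x)\,\mathrm dx$. The filtering distributions satisfy

$$(\pi_s,\phi)=(\pi_{s-1},U_s\phi)/Z_s,\qquad Z_s=(\pi_{s-1},U_s1).\tag{3}$$

**Algorithm 2.1** (Particle Filter with $K$ Gaussian Components)**.**

1. *Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $s=1$.*
2. *Choose a row-stochastic matrix $\alpha$, a threshold $\gamma_s\ge0$, and densities $q^1,\dots,q^N$, each a mixture of at most $K$ non-singular Gaussians.*
3. *Draw $\bar x_s^i\sim q^i$ independently and compute*
$$w_s^i=\frac{\sum_j\alpha_j^i\,u_s(\bar x_s^i\mid x_{s-1}^j)}{q^i(\bar x_s^i)}.\tag{4}$$
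*Repeat this attempt until $N^{-1}\sum_iw_s^i\ge\gamma_s$.*
4. *Set $\tilde w_s^i=w_s^i/\sum_jw_s^j$ and $\pi_s^N=\sum_i\tilde w_s^i\delta_{\bar x_s^i}$.*
5. *Draw $x_s^1,\dots,x_s^N$ independently from $\pi_s^N$, increase $s$ by one, and go to step 2.*

The choices in step 2 may depend on $N$, the model, all measurements and everything simulated so far. With $\alpha=I$ and $\gamma_s=0$ this is the standard filter. The matrix and the threshold come from [2, 3]. For $\alpha\ne I$, the weight in [3] uses only the ancestor with index $i$. We use the ratio of the mixtures instead, as in [14].

We fix a time $t\ge1$ and the measurements $y_{1:t}$. A past of the algorithm is *admissible* if, given it, an attempt at time $t$ is accepted with probability at least $1/2$. So that $N$ measures the work, we require the past to be admissible with probability at least $1/2$. This is automatic without thresholds. If a loop never ends, the output may be any probability measure.

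Let $p\ge2$, $\kappa\ge0$, $\langle x\rangle=1+|x|$ and $V(x)=\langle x\rangle^\kappa$. The error of a filter is

$$\mathcal E=\sup_{|\phi|\le V}\mathbb E\left[|(\pi_t^N,\phi)-(\pi_t,\phi)|^p\right]^{1/p}.\tag{5}$$

Let $\mathcal E^*(N,K)$ be its infimum over all the filters above. If $\sqrt N\,\mathcal E$ is unbounded along a sequence of filters, the uniform boundedness principle gives a single $\phi$ with $|\phi|\le V$ for which the rate $N^{-1/2}$ fails.

## 3. CONVERGENCE WITH GAUSSIAN MIXTURE IMPORTANCE DISTRIBUTIONS

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants. We use the following conditions for $s=1,\dots,t$.

- H0: $(\pi_0,e^{c|x|^2})<\infty$ for some $c>0$, and the drifts $a_s$ satisfy $\langle a_s(x)\rangle\le C\langle x\rangle$.
- H1 (power tails): $f_s(x\mid x')\asymp\langle x-a_s(x')\rangle^{-n-\nu}$ and $g(y_s\mid x)\asymp\langle x\rangle^{-b}$, where $\nu>0$ and $b\ge0$.
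- H1′ (exponential tails): $f_s(x\mid x')\asymp e^{-|x-a_s(x')|}$ and $g(y_s\mid x)\ge ce^{-b|x|}$, where $b\ge0$.
- H2: $\sup_xV(x)^pg(y_s\mid x)<\infty$.

For $p=4$, H2 is the condition on test functions in [3]. Under H1 it says that $p\kappa\le b$. In that case we put

$$\beta=\nu+b,\qquad\theta=1+\frac{2(\beta-\kappa)}n,$$

$$F_\eta(\omega)=\frac1n\left[1+(n+\beta)\omega+\min_{j\in\{2,p\}}\frac{(\beta-j\kappa)\omega-j\eta}{j-1}\right].\tag{6}$$

The map $F_\eta$ increases in $\omega$ and decreases in $\eta$, and $F_\eta(0)=(1-2\eta)/n$. Writing $F_\eta^K$ for its $K$th iterate, the equation

$$F_\eta^K(0)=\frac{p\eta}{\beta-p\kappa}\tag{7}$$

therefore has a unique solution $\eta=\eta_K$ in $(0,1/2)$.

**Theorem 3.1.** *Suppose that H0, H1 and H2 hold.*

1. *There are $c,C>0$ such that, for all sufficiently large $N$ and all $K\ge1$,*
$$cN^{-1/2+c\theta^{-K}}\le\mathcal E^*(N,K)\le CN^{-1/2+C\theta^{-K}}.\tag{8}$$
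*Thus $\mathcal E^*(N,K_N)=O(N^{-1/2})$ if and only if $K_N-\log\log N/\log\theta$ is bounded below.*
2. *For fixed $K$, we have $\mathcal E^*(N,K)\ge N^{-\eta_K-o(1)}$. If $K=1$ or the drifts are bounded, then also $\mathcal E^*(N,K)=O(N^{-\eta_K}(\log N)^{\kappa+1})$.*

Let $\log^{(0)}N=N$ and $\log^{(k+1)}N=\max\{1,\log\log^{(k)}N\}$. Let $\log^*N$ be the least $k$ with $\log^{(k)}N=1$.

**Theorem 3.2.** *Suppose that H0, H1′ and H2 hold. For all sufficiently large $N$, uniformly in $K\ge1$,*

$$\mathcal E^*(N,K)\asymp N^{-1/2}(\log^{(K)}N)^{n/4}.\tag{9}$$

*Thus $\mathcal E^*(N,K_N)=O(N^{-1/2})$ if and only if $K_N-\log^*N$ is bounded below.*

In the proofs $N$ is large and $L=\log N$. Constants may depend on the model, $t$, $y_{1:t}$, $p$ and $\kappa$. They do not depend on $N$ or the filter, and they depend on $K$ only where $K$ is fixed.

### Lower bounds

Different particles may cover different regions, and normalization removes any common factor from their weights. We first show that an accurate filter must nevertheless contain one good mixture. We then show that this mixture covers a large ball, and that its successive scales cannot be far apart.

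Let $B$ be the closed unit ball, and write $|E|$ for the volume of a set $E$. Put $h(r)=(1+r)^{-n-\beta}$ under H1 and $h(r)=e^{-(1+b)r}$ under H1′. For a fixed $A$, on which constants may also depend, we consider the situation

$$\mathcal E\le\epsilon,\qquad N^{-1/2}\le\epsilon\le N^{-1/A},\qquad K\le A\log\log N.\tag{10}$$

**Lemma 3.3.** *Every filter has $2\mathcal E\ge N^{-1/2}$. Under (10), there are a mixture $q$ of at most $K$ Gaussians and a number $M>0$ such that $z(x)=\min\{1,h(|x|)/(Mq(x))\}$ and $m=\int_Bqz$ satisfy*

$$m\ge\frac cN,\qquad\int qz^2\le C\epsilon^2m,\qquad\int_{z>C\epsilon^2}qz^jV^j\le C\epsilon^jm\quad(j=2,p).\tag{11}$$

*In particular, $m\le|B|/M$ and $M\le CN$.*

*Proof.* Put $Y^2=\sum_i(\tilde w_t^iV(\bar x_t^i))^2$. Partition $\mathbb R^n$ into cubes $Q$, and let $\phi=\pm V$ on each cube, with independent fair signs. By Jensen's inequality, the average of $|(\pi_t^N-\pi_t,\phi)|^p$ over the signs is at least

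$$\Big(\sum_Q(\pi_t^N-\pi_t,V1_Q)^2\Big)^{p/2}.$$

After an admissible past the particles are almost surely distinct, and $\pi_t$ has a density. Letting the mesh tend to zero, Fatou's lemma gives $\mathbb E[Y^p;\text{admissible}]\le\mathcal E^p$. Since $Y\ge N^{-1/2}$, the first claim follows.

Now assume (10). Using also the test function $1_B$, we can fix an admissible past given which

$$\mathbb E\left[Y^p+|\pi_t^N(B)-\pi_t(B)|^p\right]\le4\epsilon^p.\tag{12}$$

For the rest of the proof, probabilities refer to one attempt after this past. Its points and weights $(X_i,W_i)$ are independent over $i$. Choose $\lambda>0$ such that the variables $z_i=\min\{1,W_i/\lambda\}$ have means $m_i$ with $\sum_im_i=1/16$. By Markov's inequality, $W_{-i}=\sum_{l\ne i}W_l$ is less than $\lambda$ with probability at least $15/16$.

Let $I_i$ be the set of $w>0$ with $P(w+W_{-i}\ge N\gamma_t)\ge1/4$. This is an upper half-line, and admissibility gives $P(W_i\in I_i)\ge1/3$. Given $X_i$ with $W_i\in I_i$, there is probability at least $3/16$ that the attempt is accepted and $W_{-i}<\lambda$. In that event the normalized weight is at least $z_i/2$. Hence (12) gives

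$$\sum_i\mathbb E[z_i^jV(X_i)^j;W_i\in I_i]\le C\epsilon^j,\qquad j=2,p.$$

Because $z_i$ is non-decreasing in $W_i$, we have $\mathbb Ez_i^2\le3\mathbb E[z_i^2;W_i\in I_i]$, and $z_i\le3m_i$ whenever $W_i\notin I_i$. Therefore $\sum_iT_i\le C$, where

$$T_i=\epsilon^{-2}\mathbb Ez_i^2+\sum_{j\in\{2,p\}}\epsilon^{-j}\,\mathbb E[z_i^jV(X_i)^j;z_i>3m_i].$$

By Chebyshev's and Markov's inequalities, $\sum_iz_i\ge1/32$ and $\max_iz_i<1$ outside an event of probability $C\epsilon^2$. By (12), the attempt is accepted and gives $B$ a normalized mass of at least $\pi_t(B)/2$ with probability at least $1/2-C\epsilon^p$. When all of this occurs, $\sum_iz_i1_B(X_i)\ge\pi_t(B)/64$. Thus the numbers $m_i^B=\mathbb E[z_i;X_i\in B]$ have sum at least some $c_1>0$.

The indices with $m_i^B\ge c_1/(2N)$ contribute at least $c_1/2$ to that sum. One of them therefore has $T_i\le Cm_i^B$. For this index, $m_i^2\le\mathbb Ez_i^2\le C\epsilon^2m_i$, so $m_i\le C\epsilon^2$.

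Take $q=q^i$ and put $\lambda_i=\sum_j\alpha_j^if_t(0\mid x_{t-1}^j)$. By $\langle x-a\rangle\le\langle x\rangle\langle a\rangle$ under H1, and by the triangle inequality under H1′, the numerator of (4) is at least $c\lambda_ih(|x|)$ everywhere. It is at most $C\lambda_i$ on $B$. With $M=\lambda/(c\lambda_i)$, we get $z(X_i)\le z_i$ always and $z_i\le Cz(X_i)$ when $X_i\in B$. This proves (11). □

Call the square root of the smallest eigenvalue of a Gaussian's covariance its *width*. A Gaussian of width $\sigma$ has density at most $\sigma^{-n}$. For each $\tau>0$, there is a slab of half-thickness $\tau$ outside which its mass is at most

$$2\exp(-\tau^2/(2\sigma^2)).\tag{13}$$

The next lemma says that a mixture of few Gaussians cannot have a sharp edge.

**Lemma 3.4.** *Fix $A'$. Let $q$ be a mixture of $K\le A\log\log N$ Gaussians, and let $E$ be an ellipsoid with center $x_E$. Suppose that $q\ge\ell$ on $E$, that $\ell|E|\ge N^{-A'}$, and that $q(\hat x)\le\ell$ at some point $\hat x$. Then $q\asymp\ell$ on a set*

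$$G\subset\operatorname{conv}(E\cup\{\hat x\})+L^{-1}(E-x_E)$$

*with $|G|\ge N^{-o(1)}|E|$, uniformly in $q$, $E$, $\ell$ and $\hat x$.*

*Proof.* An affine change of variables, which multiplies $q$ and $\ell$ by the Jacobian, reduces the claim to $E=B$ and $\ell\ge cN^{-A'}$. One of the intervals $[L^{-3l-3},L^{-3l})$, $0\le l\le K$, contains no width of a component. Let $\delta$ be its right endpoint, so that $\delta\ge\exp(-C(\log\log N)^2)$. Write $q=q_++q_-$, where $q_+$ collects the widths at least $\delta$ and $q_-$ those below $\delta/L^3$.

Let $B'$ be any ball of radius $\delta/L$. Apply (13) with $\tau=\delta/L^2$ to the components of $q_-$. Their slabs cover a fraction at most $CK/L=o(1)$ of $B'$. Outside the slabs, $q_-$ has mass at most $2e^{-L^2/2}=o(\ell|B'|)$. Hence

$$q_-\le\ell/2\quad\text{on at least half of }B'.\tag{14}$$

Taking $B'\subset B$, we find a point of $B$ where $q_+\ge\ell/2$. The segment from it to $\hat x$ contains a point $x^*$ with $\ell/2\le q_+(x^*)\le\ell$. Now center $B'$ at $x^*$.

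Each Gaussian in $q_+$ is $e^{-d(x)^2/2}$ times a constant not exceeding $\delta^{-n}\le N$, where $d$ is the Mahalanobis distance from its mean. On $B'$ we have $|d(x)-d(x^*)|\le1/L$. If $d(x^*)\le L$, the component stays within a factor $e^2$ of its value at $x^*$. The other components sum to at most $Ne^{-(L-1)^2/2}=o(\ell)$ on $B'$. Thus $q_+\asymp\ell$ on $B'$, and (14) supplies $G$. □

**Lemma 3.5.** *The mixture in Lemma 3.3 satisfies $Mq(x)\ge h(|x|)$ for $|x|\le R_0$, where $R_0\ge\epsilon^{-p/(\beta-p\kappa)}N^{-o(1)}$ under H1 and $R_0\ge cL$ under H1′.*

*Proof.* By (11), at least half of $m$ comes from the part of $B$ where $z\le2C\epsilon^2$. Since $qz\le1/M$, this part has volume at least $Mm/2$. On it, $q\ge c/(M\epsilon^2)\ge K/M$. Some weighted component therefore reaches $1/M$ on a subset of $B$ of volume at least $Mm/(2K)$.

The set of all points of $B$ where this component reaches $1/M$ is convex. By John's theorem [15], a convex body contains an ellipsoid with at least $n^{-n}$ of its volume. We obtain an ellipsoid $E\subset B$ with $q\ge1/M$ on $E$ and $|E|/M\ge cm/K\ge N^{-2}$.

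Suppose that $q(\hat x)\le1/M$ for some $\hat x\in B$. Lemma 3.4 with $\ell=1/M$ gives a set $G\subset2B$ on which $z\ge c$. Then $\int qz^2\ge mN^{-o(1)}$, contrary to (10) and (11). Hence $Mq>1\ge h$ on $B$.

Since $q$ decays faster than $h$, there is a point $\hat x$ of least norm $R_0>1$ with $Mq(\hat x)=h(R_0)$. If $h(R_0)<N^{-A'}$ for a sufficiently large fixed $A'$, the claimed bounds on $R_0$ hold. Otherwise apply Lemma 3.4, with $A'+2$ in place of $A'$, to $\ell=h(R_0)/M$ and the ball with center $3\hat x/4$ and radius $R_0/4$.

On the resulting set $G$ we have $R_0/4\le|x|\le R_0(1+1/L)$. This gives $h(|x|)\ge ch(R_0)$, where under H1′ we use $R_0\le A'L$. Thus $z\ge c$ on $G$. The last bound in (11), with $j=p$ and $m\le|B|/M$, now yields

$$R_0^{n+p\kappa}h(R_0)\le\epsilon^pN^{o(1)}.$$

This implies both claims. □

Let $\sigma_1\le\dots\le\sigma_K$ be the widths in $q$, repeating a component if necessary, and put $\sigma_{K+1}=\infty$.

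**Lemma 3.6.** *For $0\le k\le K$ and $1\le r\le R_0/2$,*

$$r^{-n}\exp\left(-\frac{cr^2}{k^2\sigma_k^2}\right)+\sigma_{k+1}^{-n}\ge c\,\Psi(r)^{-n},\tag{15}$$

*where the first term is absent for $k=0$, and*

$$\Psi(r)^n=\frac N{h(2r)}\min_{j\in\{2,p\}}\left(\frac{\epsilon^j}{r^{n+j\kappa}h(2r)}\right)^{1/(j-1)}.$$

*Proof.* Apply (13) to the first $k$ components with $\tau=cr/k$. For small $c$, their slabs cover at most half of the shell $r\le|x|\le2r$. The other components sum to at most $\sigma_{k+1}^{-n}$. By Markov's inequality, $q\le\bar q$ on at least a quarter of the shell, where $\bar q$ is a constant times the left side of (15).

On that quarter, Lemma 3.5 gives $qz\ge h(2r)/M$ and $z\ge\bar z$, where $\bar z=h(2r)/(M\bar q)$. If $\bar z>C\epsilon^2$, then (11) gives

$$r^{n+j\kappa}h(2r)\,\bar z^{\,j-1}\le C\epsilon^j,\qquad j=2,p.$$

If $\bar z\le C\epsilon^2$, the same holds because $r^{n+j\kappa}h(2r)$ is bounded. Solving for $\bar q$ and using $M\le CN$ proves (15). □

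*Proof of the lower bound in (8).* Take $\epsilon=2\mathcal E$ and $A=\max\{4,1/\log\theta\}$. If $\epsilon>N^{-1/A}$, the bound is immediate. If $K>A\log\log N$, it follows from $\epsilon\ge N^{-1/2}$. We may thus assume (10).

Put $\Lambda=(N\epsilon^2)^{1/n}\ge1$. The choice $j=2$ gives $\Psi(r)\le C\Lambda r^\theta$. For a large constant $C_1$, define

$$S_1=C_1\Lambda,\qquad r_k=S_k(\log S_k)^2,\qquad S_{k+1}=C_1\Lambda r_k^\theta.$$

Then $\log S_k\ge\theta^{k-1}\log S_1\ge k$. Equation (15) with $k=0$ and $r=1$ gives $\sigma_1\le S_1$.

Suppose that $\sigma_k\le S_k$ and $r_k\le R_0/2$. At $r=r_k$, the first term of (15) is at most $\exp(-c(\log S_k)^2)$, while the right side is at least $cS_k^{-C}$. For large $C_1$ the former is less than half of the latter, and so $\sigma_{k+1}\le S_{k+1}$. Since $\sigma_{K+1}=\infty$ and the $r_k$ increase, we must have $r_K>R_0/2\ge N^c$.

On the other hand,

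$$\frac{\log S_{k+1}}{\theta\log S_k}=1+\frac{2\log\log S_k}{\log S_k}+\frac{\log S_1}{\theta\log S_k}\le1+C\theta^{-k/2}.$$

The product of these factors is bounded, so $\log r_K\le C\theta^K\log S_1$. Hence $\log(C_1\Lambda)\ge c\theta^{-K}L$, as required. □

*Proof of the lower bound in Theorem 3.1, part 2.* Fix $\eta\in(\eta_K,1/2)$, and suppose that some filter has $\mathcal E\le\epsilon=N^{-\eta}$ for infinitely many $N$. The numbers $\omega_k=F_\eta^k(0)$ increase, and $\omega_K<p\eta/(\beta-p\kappa)$. By Lemma 3.5, every radius $N^{\omega_k+o(1)}$ with $k\le K$ is below $R_0/2$. Also, $\Psi(N^\omega)\asymp N^{F_\eta(\omega)}$ for $\omega\ge0$.

Equation (15) gives $\sigma_1\le CN^{\omega_1}$. If $\sigma_k\le S_k$ with $S_k=N^{\omega_k+o(1)}$, take $r=LS_k$. The first term of (15) is then smaller than every power of $N$, so $\sigma_{k+1}\le N^{\omega_{k+1}+o(1)}$. For $k=K$ this contradicts $\sigma_{K+1}=\infty$. □

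*Proof of the lower bound in (9).* Take $\epsilon=2\mathcal E$ and $A=4$. We may again assume (10), since $\log^{(K)}N=1$ for $K>A\log\log N$. With $\Lambda$ as above, $\Psi(r)\le\Lambda e^{Cr}$. Define

$$S_1=C_1\Lambda,\qquad r_k=C_1k^2S_k^2,\qquad S_{k+1}=e^{C_1r_k}.$$

If $\sigma_k\le S_k$, the first term of (15) at $r=r_k$ is at most $e^{-cC_1r_k}$. The right side is at least $ce^{-Cr_k}$, because $\Lambda\le r_k$. For large $C_1$, the same induction gives $r_K>R_0/2\ge cL$.

Since $r_k\ge k$, we have $r_{k+1}\le e^{C_2r_k}$ for some $C_2$. For large $C_3$, it follows that $C_3r_{k+1}\le e^{C_3r_k}$ and $C_3r_K\ge L$. Taking logarithms $K-1$ times gives $C_3r_1\ge\log^{(K)}N$. Thus $\Lambda^2\ge c\log^{(K)}N$, which is the claim. □

### Upper bounds

We now take $\alpha=I$ and $\gamma_s=0$. The importance density $q_s(x\mid x')$ is a mixture of Gaussians with means in $\{0,a_s(x')\}$ and covariances $\sigma^2I$, where $\sigma\le R$ and $1\le R\le N^A$ for a fixed $A$. Suppressing the index $s$, put $\rho=u_s/q_s$ and

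$$D=\{(x',x):|x|\le R,\ |x-a_s(x')|\le R\},\qquad v_j(x')=\int1_D\,(\rho V)^jq_s\,\mathrm dx.$$

**Lemma 3.7.** *Let $N^{-1/2}\le\epsilon\le N^{-1/A}$. Then $\mathcal E\le C\epsilon$, provided that the following hold for $s\le t$.*

- *(a) $\rho\le N/L^2$ on $D$.*
- *(b) $(\pi_{s-1},v_j)\le CN^{j-1}\epsilon^j$ for $j=2,p$, and $\sup v_2\le CN\epsilon$.*
- *(c) Under H1, $R^{p\kappa-\beta}L^{p\kappa+2}\le C\epsilon^p$. Under H1′, $R\ge A_1L$ for a sufficiently large constant $A_1$.*

*Proof.* We begin with the tails. Under H1, for $r\ge1$,

$$\pi_s(|x|>r)\le Cr^{-b}\left[r^{-\nu}+\pi_{s-1}(|a_s|>r/2)\right].$$

By H0 and induction,

$$\pi_s(|x|>r)+\pi_{s-1}(|a_s|>r/2)\le Cr^{-\beta}.\tag{16}$$

Put $d_j(x')=\int1_{D^c}V^ju_s\,\mathrm dx$ for $0\le j\le p$. Outside $D$, either $|x|>R/2$ or $|a_s(x')|>R/2$. Under $\pi_{s-1}\otimes f_s$, the first event has probability at most $CR^{-\nu}$, and $gV^j\le CR^{j\kappa-b}$ on it. The second is controlled by (16) and H2. Thus $(\pi_{s-1},d_j)\le CR^{j\kappa-\beta}$. Under H1′, the same argument, using only that $gV^j$ is bounded, gives $Ce^{-cR}$. In both cases (c) implies

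$$(\pi_{s-1},d_p)+L^2(RL)^{p\kappa}(\pi_{s-1},d_0)\le C\epsilon^p.\tag{17}$$

Set $\pi_0^N=\pi_0$. Given the weighted samples up to time $s-1$, the ancestor–particle pairs at time $s$ are independent with law $\pi_{s-1}^N\otimes q_s$. Let $\rho'=\rho1\{\rho\le N/L^2\}$ and $U'\phi=\int\rho'\phi\,q_s\,\mathrm dx$. Let $\Omega_s'$ be the event that no weight up to time $s$ exceeds $N/L^2$. Let $\Omega_s\subset\Omega_s'$ require in addition that the average weight at each time $l\le s$ is at least $Z_l/2$.

We first bound the error outside $\Omega_t$. For each fixed $\delta>0$, we claim that

$$\sup_{|\phi|\le1}P\left(\Omega_s',\,|(\pi_s^N-\pi_s,\phi)|>\delta\right)+P(\Omega_s'\setminus\Omega_s)\le Ce^{-cL^2}.\tag{18}$$

Indeed, $\rho'\phi$ is bounded by $N/L^2$ and has conditional variance at most $CN/L^2$. By Bernstein's inequality, its sample mean is within any fixed distance of $(\pi_{s-1}^N,U'\phi)$, except with probability $2e^{-cL^2}$. The function $U'\phi$ is bounded by a constant, and by (a),

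$$|(\pi_{s-1},U'\phi)-Z_s(\pi_s,\phi)|\le(\pi_{s-1},d_0)\to0.$$

Applying the induction hypothesis to $U'\phi$ and $U'1$ proves (18).

For $\psi\ge0$, the definition of $\Omega_s$ and induction give

$$\mathbb E[(\pi_s^N,\psi);\Omega_s]\le\frac2{Z_s}\mathbb E[(\pi_{s-1}^N,U_s\psi);\Omega_{s-1}]\le2^s(\pi_s,\psi).\tag{19}$$

By (a), Markov's inequality and (19), we have $P(\Omega_{s-1}\setminus\Omega_s')\le CL^2(\pi_{s-1},d_0)$. Together with (17) and (18), this gives $P(\Omega_t^c)\le C\epsilon^p(RL)^{-p\kappa}$.

Let $\Gamma$ be one plus the largest norm among the initial particles and the $tN$ standard normal vectors used in sampling. By H0, every particle has $\langle x\rangle\le CR\Gamma$, and $P(\Gamma>r)\le CNe^{-cr^2}$. The contribution of $\Omega_t^c$ to the $p$th moment of the error is therefore at most

$$C(RL)^{p\kappa}P(\Omega_t^c)+CR^{p\kappa}\mathbb E[\Gamma^{p\kappa};\Gamma>L]\le C\epsilon^p.$$

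It remains to bound $\Delta_s=\sup_{|\phi|\le V}\|1_{\Omega_s}(\pi_s^N-\pi_s,\phi)\|_p$. We have $\Delta_0=0$, and we assume $\Delta_{s-1}\le C\epsilon$. Put $\psi=\phi-(\pi_s,\phi)$, so that $|\psi|\le CV$. On $\Omega_s$, the error is at most $2/Z_s$ times the absolute value of the sample mean of $\rho'\psi$. Hölder's inequality gives $d_j^{p/j}\le Cd_p$, so Jensen's inequality, (17) and (19) yield

$$\mathbb E[(\pi_{s-1}^N,d_j)^{p/j};\Omega_{s-1}]\le C\epsilon^p,\qquad j=1,2,p.\tag{20}$$

The conditional mean of $\rho'\psi$ differs from $(\pi_{s-1}^N,U_s\psi)$ by at most $C(\pi_{s-1}^N,d_1)$. The function $U_s\psi$ is bounded by H2, and $(\pi_{s-1},U_s\psi)=0$. The conditional mean thus has $L^p$ norm at most $C(\Delta_{s-1}+\epsilon)$ on $\Omega_{s-1}$.

Rosenthal's inequality [16] bounds the $p$th absolute central moment of the mean of $N$ independent copies of $\xi$ by $C\sum_{j\in\{2,p\}}(N^{1-j}\mathbb E|\xi|^j)^{p/j}$. Since $\rho'\le N$, its conditional form gives the bound

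$$C\sum_{j\in\{2,p\}}\left(\pi_{s-1}^N,\,N^{1-j}v_j+d_j\right)^{p/j}.$$

On $\Omega_{s-1}$, the terms with $d_j$ are controlled by (20), and the term with $v_p$ by (19) and (b). For the remaining term,

$$\|1_{\Omega_{s-1}}(\pi_{s-1}^N,v_2)\|_p\le(\pi_{s-1},v_2)+\Delta_{s-1}\sup v_2\le CN\epsilon^2.$$

Hence $\Delta_s\le C\epsilon$. □

The first two constructions use the fact that $\mathcal N(0,r^2I)$ has density at least $cr^{-n}$ on the ball of radius $r$.

*Proof of the upper bound in (8).* Fix an integer $J$ such that $R=N^{J/(4n)}$ satisfies $R^{-\nu}\le N^{-p}$. Then (c) holds for every $\epsilon\ge N^{-1/2}$.

Divide half of the mixture weight equally among $J$ Gaussians with mean $a=a_s(x')$ and standard deviations $N^{l/(4n)}$, $1\le l\le J$. On $D$ this gives $q_s\ge cN^{-1/4}\langle x-a\rangle^{-n}$, and so $\rho V\le CN^{1/4}$. Thus (a) holds, $\sup v_2\le CN^{1/4}$, and $v_p\le CN^{(p-2)/4}v_2$. Since $N^{1/4}\le N\epsilon$, it only remains to arrange that $(\pi_{s-1},v_2)\le CN\epsilon^2$.

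We have $u_sV\le C\langle x\rangle^{-(b-\kappa)}\langle x-a\rangle^{-(n+\nu)}$. Let $\mu_1\ge\mu_2\ge0$ be the numbers $b-\kappa$ and $n+\nu$ in decreasing order. Let $\xi$ be the variable, $x$ or $x-a$, that carries the exponent $\mu_1$. Note that $2\mu_1+2\mu_2-n=n\theta$ and $2\mu_2\le n+\beta$.

For $r\ge1$, the integral of $(u_sV)^2$ over $r\le|\xi|\le2r$ is at most $Cr^{-n\theta}$ if $|a|\le r/2$. For every $a$, it is at most

$$Cr^{-2\mu_1}\int_{|x|\le2r}\langle x\rangle^{-2\mu_2}\,\mathrm dx\le Cr^{-2\mu_1}r^{n+\beta-2\mu_2}=Cr^{\beta-n\theta}.$$

Using (16) and summing over dyadic shells, we obtain

$$\int\pi_{s-1}(\mathrm dx')\int_{|\xi|\ge r}(u_sV)^2\,\mathrm dx\le Cr^{-n\theta}.\tag{21}$$

Suppose that $K'=K-J\ge1$. Center the other $K'$ Gaussians at $\xi=0$. Give them weights proportional to $2^{-k}$ and standard deviations

$$r_k=\min\left\{R,\ \exp\left(\tau\theta^k+\frac{2k}{n(\theta-1)}\right)\right\},\qquad\tau=\theta^{-K'}\log R.$$

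Then $r_{K'}=R$. The region $|\xi|\le r_1$ contributes at most $Cr_1^n\le Ce^{n\theta\tau}$ to $(\pi_{s-1},v_2)$. By (21), a non-empty region $r_k<|\xi|\le r_{k+1}$ contributes at most

$$C2^kr_{k+1}^nr_k^{-n\theta}\le C2^ke^{-2k}.$$

These terms are summable, so (b) holds with

$$N\epsilon^2=e^{n\theta\tau}=N^{(J/4)\theta^{J+1-K}}.$$

There is a constant $K_0>J$ such that $\epsilon\le N^{-1/4}$ for $K\ge K_0$, and then Lemma 3.7 gives (8). For $K<K_0$, the choice $q_s=\mathcal N(0,I)$ has $\mathcal E\le C\|\max_iV(\bar x_t^i)\|_p\le CL^\kappa$. This satisfies (8) after increasing $C$. □

*Proof of the upper bound in Theorem 3.1, part 2.* Put $\epsilon_0=N^{-\eta_K}$, $\omega_k=F_{\eta_K}^k(0)$, $r_k=N^{\omega_k}$ and $R=r_K$. Let $q_s=K^{-1}\sum_{k=1}^K\mathcal N(0,r_k^2I)$. By (7), $R^{p\kappa-\beta}=\epsilon_0^p$, so (c) holds with $\epsilon=\epsilon_0L^{\kappa+1}$. By (6), for $0\le k<K$,

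$$\rho_k:=r_{k+1}^nr_k^{-n-\beta}=N\min_{j\in\{2,p\}}\left(\epsilon_0^jr_k^{\beta-j\kappa}\right)^{1/(j-1)}.\tag{22}$$

On $|x|\le r_1$ we have $\rho\le C\rho_0$ for any drift, and this region contributes at most $C\rho_0^{j-1}$ to $v_j$. It is the only region when $K=1$.

If the drifts are bounded, then $u_s\le C\langle x\rangle^{-n-\beta}$. On $r_k<|x|\le r_{k+1}$ we then have $\rho\le C\rho_k$, and the contribution to $v_j$ is at most $C\rho_k^{j-1}r_k^{j\kappa-\beta}$.

In both cases (22) gives $\sup v_j\le CN^{j-1}\epsilon_0^j$, which implies (b). It also gives $\rho_k\le N(r_k/R)^{(\beta-p\kappa)/(p-1)}\le N^{1-c}$, which implies (a). □

*Proof of the upper bound in (9).* We may assume $K\le\log^*N$. The numbers $l_k=\log^{(K+1-k)}N$ then satisfy $l_k\ge k/2$, $l_{k+1}\le e^{l_k}$ and $l_K=L$. Put $r_k=A_2l_k$, where $A_2=\max\{A_1,n+4\}$, and $R=r_K$. Mix the Gaussians $\mathcal N(a_s(x'),r_kI)$ with weights proportional to $2^{-k}$.

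With $\xi=x-a_s(x')$, the $k$th Gaussian has density at least $cr_k^{-n/2}e^{-|\xi|/2}$ for $|\xi|\le r_k$. Thus $\rho V\le Cl_1^{n/2}$ for $|\xi|\le r_1$. For $r_k<|\xi|\le r_{k+1}$,

$$\rho V\le C2^kr_{k+1}^{n/2}e^{-r_k/2}\le Ce^{(4+n-A_2)l_k/2}\le C.$$

Take $\epsilon=N^{-1/2}l_1^{n/4}$. Then $\rho V\le CN\epsilon^2$ on $D$, and $v_j\le C(N\epsilon^2)^{j-1}\le CN^{j-1}\epsilon^j$. Lemma 3.7 applies, which completes the proofs of both theorems. □

## 4. PRACTICAL IMPLICATIONS

We now apply the results to the importance distributions discussed in [3], assuming H0, H1 and H2.

- *Non-linear Kalman filters* give $K=1$. The best exponent over all means and covariances is
$$\eta_1=\frac{\beta-p\kappa}{np+2(\beta-p\kappa)}<\frac12.$$
No rule for scaling the covariance restores the Monte Carlo rate, even if it differs between particles and depends on $N$.
- *Mixing over ancestors*, with one Gaussian per ancestor and at most $K$ non-zero entries in each row of $\alpha$, is a case of Algorithm 2.1. It needs $K\ge\log\log N/\log\theta-O(1)$ for the Monte Carlo rate.
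- *Student's t-distribution* with center $a_s(x')$, a fixed scale and at most $\nu$ degrees of freedom has bounded weights. Theorem 3.1 says how many Gaussians can replace this continuous mixture without a loss of rate.
- For the *mean square error of bounded functions*, that is, $p=2$ and $\kappa=0$, the map (6) is affine and (7) gives
$$\eta_K=\frac12\cdot\frac{\theta^K-1}{\theta^K+1}.\tag{23}$$

**Example 4.1** (Random walk with non-Gaussian noise)**.** *Let $x_0=0$ and $p=4$, and consider the scalar model*

$$x_t=x_{t-1}+\zeta_t,\qquad y_t=x_t+\zeta_t'.$$

*Suppose first that both noises are Laplace distributed. By Theorem 3.2, after rescaling the state, the least possible value of $\mathcal E^4$ has order $N^{-2}\log^{(K)}N$ for every $\kappa$. This is $N^{-2}\log N$ for one Gaussian and $N^{-2}\log\log N$ for two.*

*Suppose instead that both noises have Student's t-distribution with three degrees of freedom. Then $b=4$ and $\beta=7$. With one Gaussian, the least possible value of $\mathcal E^4$ is $N^{-14/9+o(1)}$ for bounded test functions and $N^{-6/5+o(1)}$ for those of linear growth.*

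**Example 4.2** (Saturating sensor)**.** *Let $n=30$, assume H0, and let the process noise be multivariate Student's t with $\nu=3$. Let the measurement be a bounded function of the state plus non-singular Gaussian noise, so that $b=0$. For $p=2$ and $\kappa=0$ we have $\theta=1.2$. By (23), the best exponent for one Gaussian is $1/22$, and an exponent of $0.45$ requires at least $17$ components.*

## 5. CONCLUSION

We have determined, up to an additive constant, how many Gaussian components a particle filter needs for the Monte Carlo rate in the error (5), under H0, H2 and either H1 or H1′. The answer is $\log\log N/\log\theta$ for power tails and $\log^*N$ for exponential tails. In these models, the bound of [3] therefore cannot be extended to any fixed number of Gaussians, however they are tuned.

The results concern a fixed time, fixed data and the unclipped weights (4). For power tails with $K\ge2$ and an unbounded drift, we have shown that the exponent $\eta_K$ cannot be exceeded, but not that it is attained.
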